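# Least quantile regression: sharp thresholds for certifying optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which lower bounds on the Least Quantile of Squares (LQS) objective can be proved by semidefinite relaxation and branching, when $n$ observations follow a Gaussian linear model with $p$ covariates. For each integer $s$ and $p^{s+\varepsilon}\le n\le p^{s+1-\varepsilon}$ there is a sharp threshold, given by a one-dimensional moment problem. On one side, a sum-of-squares relaxation of bounded degree proves the bound without branching. On the other, relaxations of degree $p^c$ fail, and a branch-and-bound tree that uses them needs $2^{p^c}$ leaves. For the Least Median of Squares problem, an asymptotically optimal fit is easy to find once $n\gg p$, but the sample size at which any fixed fraction of the optimal value becomes certifiable is $p^{6+o(1)}$. The lower bounds use no complexity assumption. They rest on a positivity theorem of polynomial degree for hidden-direction models, proved by a new method based on orthogonal polynomials.

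## 1. Introduction

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent observations from the linear model

$$y_i=\langle \mathbf x_i,\beta^*\rangle+\sigma\xi_i,\qquad \mathbf x_i\sim N(0,\Sigma),\quad \xi_i\sim N(0,1),$$

where $\beta^*\in\mathbb R^p$, $\Sigma\succ0$, $\sigma>0$, and $\xi_i$ is independent of $\mathbf x_i$. A vector $\beta$ has residuals $r_i=y_i-\langle\mathbf x_i,\beta\rangle$. The LQS estimator minimizes $|r_{(q)}|$, the $q$th smallest absolute residual. The choice $q\approx n/2$ gives the Least Median of Squares (LMS) estimator of Rousseeuw (1984).

Suppose that $q/n\to\alpha\in(0,1)$ and $n/p\to\infty$. By the Vapnik–Chervonenkis inequality, the empirical distribution function of the residuals converges uniformly in $\beta$. The LQS optimum therefore tends to $\sigma t_*$, where $\Pr(|\xi_1|\le t_*)=\alpha$, and least squares attains this value in the limit. Finding a good fit is thus easy. The difficulty is to prove, for the dataset at hand, that no much better fit exists.

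### Related work

The LQS problem is NP-hard [Bernholt (2005)] and can be solved in time $O(n^p\log n)$ for fixed $p$ [Erickson, Har-Peled and Mount (2006)]. Bertsimas and Mazumder (2014) used mixed integer optimization (MIO) to obtain a fit together with a lower bound on the optimum. In their experiments good fits appeared quickly, while the lower bounds rose slowly. Meng, Gómez and Mazumder (2026) give a branch-and-bound method with $O(n^{p+1})$ nodes for the related least trimmed squares problem. These results leave open whether stronger relaxations can remove the cost of certification on typical data.

### Related approaches in semidefinite certification

The sum-of-squares (SoS) hierarchy [Parrilo (2000), Lasserre (2001)] strengthens relaxations systematically. Karmalkar, Klivans and Kothari (2019), Raghavendra and Yau (2020) and Bakshi et al. (2024) use polynomial majorants to certify anti-concentration from polynomially many samples. Section 3 builds on their idea.

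Our lower bound starts from moment matching in a hidden direction [Diakonikolas, Kane and Stewart (2017); for regression, Diakonikolas et al. (2021)] and from pseudo-calibration [Barak et al. (2019)]. Ghosh et al. (2020) prove SoS lower bounds of polynomial degree for the equations $\langle\mathbf x_i,v\rangle^2=1$ when $n\le p^{3/2-\varepsilon}$.

The closest result we know is that of Diakonikolas, Karmalkar, Pang and Potechin (2024). They show that SoS of degree $(\log p)^{1/2-o(1)}$ cannot exclude a non-Gaussian direction matching $k-1$ moments when $n\le p^{(1-\varepsilon)k/2}$. Their formulation has no responses and no binary variables attached to the observations.

### What this paper is about

We find the exact boundary between the LQS lower bounds that SoS relaxations prove at the root of the search tree and those that they cannot prove even with extensive branching.

### Contributions

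1. We give an explicit threshold function and prove matching upper and lower bounds (Theorem 2.3).
2. We identify the sample size at which a positive lower bound first becomes available. We also show that no polynomial sample size closes the optimality gap (Corollary 1).
3. For even $k$ and polynomial likelihood ratios, we raise the degree of the hidden-direction lower bound to $p^c$, at the sharp sample exponent and in the presence of responses (Theorem 4.1). The proof uses no graph-matrix expansion.

### Structure of the paper

Section 2 defines certificates and states the main result. Section 3 constructs certificates. Section 4 proves the positivity theorem, and Section 5 applies it to the MIO formulation. Section 6 concludes.

## 2. Mixed integer formulation and certification thresholds

### 2.1. Certificates

The LQS optimum is at most $\sigma t$ exactly when some $\beta\in\mathbb R^p$ and $z\in\{0,1\}^n$ satisfy

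$$z_i(\sigma t-r_i)\ge0,\quad z_i(\sigma t+r_i)\ge0\quad(i\le n),\qquad \sum_i z_i-q\ge0. \tag{2.1}$$

This is the MIO formulation with only the indicator variables retained and the cardinality constraint written as an inequality. We regard polynomials as functions on $\mathbb R^p\times\{0,1\}^n$.

**Definition 1.** A polynomial is *derivable in degree $D$* if it equals a finite sum $\sum_k f_k^2G_k$. Here each $G_k$ is a possibly empty product of distinct left-hand sides in (2.1), and the degrees of the factors in each term add up to at most $D$. A *certificate* is a derivation of $-1$. A *branch-and-bound certificate of degree $D$* is a tree that branches on the $z_i$ and has, at each leaf, a certificate of degree $D$ for the restricted system.

Searching for a certificate is a semidefinite problem of size $(n+p)^{O(D)}$. Sums and products of derivable polynomials are derivable, and $z_i$ and $1-z_i$ are squares. The definition is invariant under scaling and affine changes of $\beta$. In all proofs we therefore take $\sigma=1$, $\Sigma=I$ and $\beta^*=0$, so that $r_i=\xi_i-\langle\mathbf x_i,\beta\rangle$.

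### 2.2. A one-dimensional moment problem

Let $g,\xi$ be independent standard normal variables. For an integer $s\ge1$, a compact interval $\mathcal I$ and $t>0$, define

$$\mathsf M_s(\mathcal I)=\inf\{\mathbb E Q(g):\ \deg Q\le2s,\ Q\ge 1_{\mathcal I}\text{ on }\mathbb R\},$$

$$\alpha_s(t)=\sup_{\rho>0}\ \mathbb E\,\mathsf M_s\Big(\Big[\frac{\xi-t}{\rho},\frac{\xi+t}{\rho}\Big]\Big).$$

At distance $\rho$ from the true coefficients, a residual has the form $\xi-\rho a$. Thus $\alpha_s(t)$ is the largest fraction of residuals in $[-t,t]$ consistent with $a$ having its first $2s$ conditional moments Gaussian.

**Lemma 2.1.** *Let $\chi$ be continuous with $1_{\mathcal I}\le\chi\le1$, and let $\eta>0$. There is a polynomial $L>0$ with $\mathbb E[L(g)g^j]=\mathbb Eg^j$ for $0\le j\le2s+1$ and $\mathbb E[L(g)\chi(g)]\ge\mathsf M_s(\mathcal I)-\eta$.*

*Proof.* Let $\psi$ be continuous and of polynomial growth. If $\mathbb E[L\psi]\ge0$ for all polynomials $L\ge0$, then $\psi\ge0$. Indeed, polynomials are dense in $L^2$ of the Gaussian measure weighted by $1+|\psi|$.

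Consider the cone of vectors $(\mathbb E[Lg^j])_{j\le2s+1}$ with $L\ge0$. The Gaussian moment vector is interior to it. Otherwise a supporting hyperplane would give a nonzero polynomial $\psi\ge0$ with $\mathbb E\psi\le0$.

The supremum of $\mathbb E[L\chi]$ given these moments is finite, concave and positively homogeneous on the cone. Let $m$ be its value at the Gaussian vector. A supergradient there is a polynomial $Q$ of degree at most $2s+1$ with $\mathbb EQ=m$ and $\mathbb E[L(Q-\chi)]\ge0$ for all $L\ge0$. Hence $Q\ge\chi\ge0$, so $\deg Q\le2s$ and $m\ge\mathsf M_s(\mathcal I)$. Take a nearly optimal $L$ and mix it with a small multiple of $1$. ∎

Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials, and put

$$k_s(a,a')=\sum_{j\le s}\mathrm{He}_j(a)\mathrm{He}_j(a'),\qquad \lambda_s=\frac1{k_s(0,0)}=\prod_{j=1}^{\lfloor s/2\rfloor}\frac{2j}{2j+1}\asymp s^{-1/2}.$$

**Proposition 2.2.** *The function $\alpha_s$ has the following properties.*

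*(a) It is nondecreasing and continuous.*

*(b) $\alpha_s(t)\downarrow\lambda_s$ as $t\downarrow0$.*

*(c) $\Pr(|\xi|\le t)<\alpha_s(t)\le\Pr(|\xi|\le t)+2\lambda_s$.*

*Proof.* Part (a). Monotonicity is clear. Multiplying $t$ and $\rho$ by $u$ is the same as replacing $\xi$ by $\xi/u$. So $|\alpha_s(ut)-\alpha_s(t)|$ is at most the total variation distance between these two variables.

Part (b). The identity $(\mathrm{He}_{j+1}^2+\mathrm{He}_j^2)'=2a\,\mathrm{He}_j^2$ shows that $k_s(a,a)$ is smallest at $a=0$. A nonnegative $Q$ of degree at most $2s$ is a sum of squares, so $Q(a)\le k_s(a,a)\mathbb EQ$. Taking $a=\xi/\rho$ and letting $\rho\to\infty$ gives $\alpha_s(t)\ge\lambda_s$.

Conversely, let $a_0=\xi/\rho$ and $f=k_s(a_0,\cdot)/k_s(a_0,a_0)$. Then $\mathbb Ef(g)^2\le\lambda_s$, and $|f'(a)|\le C_s/(1+|a_0|)$ for $|a-a_0|\le|a_0|$. Hence $f\ge1-C_st/|\xi|$ on the interval in question when $t\le|\xi|$, uniformly in $\rho$. Use a multiple of $f^2$ as the majorant and apply dominated convergence.

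Part (c). By the Chebyshev–Markov–Stieltjes inequalities, a distribution function with $2s$ Gaussian moments differs from the Gaussian one at $a$ by at most $1/k_s(a,a)$ [Akhiezer (1965), Section 2.5]. Lemma 2.1 then gives $\mathsf M_s(\mathcal I)\le\Pr(g\in\mathcal I)+2\lambda_s$, and the upper bound follows.

Nonnegative polynomials of degree at most $2s$ with $\mathbb EQ\le2$ are uniformly Lipschitz on $[-2,2]$. Hence $\mathsf M_s(\mathcal I)\ge\Pr(g\in\mathcal I)+c_s$ whenever $\mathcal I$ has an endpoint in $[-1,1]$. For small $\rho$ this event has probability of order $\rho$, whereas $\Pr(|\xi-\rho g|\le t)=\Pr(|\xi|\le t)-O(\rho^2)$. This proves the strict inequality. ∎

### 2.3. The main result

**Theorem 2.3.** *Fix $s\ge1$, $t>0$ and $\alpha,\varepsilon\in(0,1)$. Let $p\to\infty$ with $p\le n\le p^{O(1)}$ and $q/n\to\alpha$. There are constants $D_0$ and $c>0$ such that the following hold with probability tending to one.*

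*(a) If $\alpha>\alpha_s(t)$ and $n\ge p^{s+\varepsilon}$, then (2.1) has a certificate of degree $D_0$.*

*(b) If $\alpha<\alpha_s(t)$ and $n\le p^{s+1-\varepsilon}$, then (2.1) has no certificate of degree $p^c$. Moreover, every branch-and-bound certificate of degree $p^c$ has at least $2^{p^c}$ leaves.*

Proposition 2.2 gives the following consequences.

**Corollary 1.** *(i) Let $\lambda_{2m}<\alpha<\lambda_{2m-2}$, where $\lambda_0=1$. If $n\le p^{2m-\varepsilon}$, the conclusion of (b) holds for every fixed $t>0$. If $n\ge p^{2m+\varepsilon}$, the conclusion of (a) holds for some $t>0$.*

*(ii) For every $\alpha$ and every polynomial bound on $n$, the conclusion of (b) holds for some $t<t_*$.*

| Quantile level $\alpha$ | Sample size for a positive lower bound |
|---|---|
| $2/3<\alpha<1$ | $p^{2+o(1)}$ |
| $8/15<\alpha<2/3$ | $p^{4+o(1)}$ |
| $16/35<\alpha<8/15$, including LMS | $p^{6+o(1)}$ |

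## 3. Certificates of bounded degree

We prove Theorem 2.3(a). Choose $t'>t$ and $\eta\in(0,\alpha/2)$ with

$$(1+\eta)(\alpha_s(t')+\eta)<(1-\eta)(\alpha-2\eta).$$

Choose $B$ with $\Pr(|\xi|>B)<\eta$, and divide $[-B,B]$ into finitely many bins $b$ of length at most $t'-t$. Write $\Pr(b)=\Pr(\xi\in b)$, and let $\mathcal I_b$ be the closed $t$-neighborhood of $b$. Since $\mathcal I_b\subset[\xi-t',\xi+t']$ for $\xi\in b$,

$$\sum_b\Pr(b)\,\mathsf M_s(\mathcal I_b/\rho)\le\alpha_s(t')\qquad(\rho>0). \tag{3.1}$$

With probability tending to one, at most $\eta n$ indices have $|\xi_i|>B$. Then $n^{-1}\sum_{|\xi_i|\le B}z_i-(\alpha-2\eta)$ is derivable.

Also with probability tending to one, every bin and every polynomial $f$ of degree at most $s$ on $\mathbb R^p$ satisfy

$$\frac1n\sum_{\xi_i\in b}f(\mathbf x_i)^2\le(1+\eta)\Pr(b)\,\mathbb Ef(\mathbf x)^2. \tag{3.2}$$

To see this, restrict to the event that all covariates are at most $\log p$ in absolute value. The vector of orthonormal Hermite polynomials of degree at most $s$ then has squared norm $O(p^s\log^{2s}p)$. The matrix Chernoff bound [Tropp (2012)] gives (3.2), because $n\ge p^{s+\varepsilon}$.

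Inequality (3.2) compares two quadratic forms. If the coefficients of $f$ are polynomials in $\beta$, the difference of its two sides is therefore a sum of squares in $\beta$. Put $u_i=\langle\mathbf x_i,\beta\rangle$ and $R=|\beta|^2$.

**Bounded values of $R$.** Let $Q_b\ge1_{\mathcal I_b}$ have degree at most $2s$. For $\xi_i\in b$, the polynomial

$$Q_b(u_i)-z_i=z_i(Q_b(u_i)-1)+(1-z_i)Q_b(u_i)$$

is derivable, by the Markov–Lukács representation of polynomials that are nonnegative on an interval. Write $Q_b$ as a sum of two squares and use (3.2). We derive

$$\Psi(R)=(1+\eta)\sum_b\Pr(b)\,\mathbb EQ_b(\sqrt R\,g)-(\alpha-2\eta),$$

which is a polynomial in $R$. By (3.1), the $Q_b$ can be chosen to make $\Psi$ negative at any given $R>0$.

For $R=0$, take $Q_b=1$ if $0\in\mathcal I_b$, and a multiple of $u^2$ otherwise. Then $\sum_b\Pr(b)Q_b(0)\le\Pr(|\xi|\le t')$, so $\Psi(0)<0$.

**Large values of $R$.** Let $m=\lfloor s/2\rfloor$, which is positive since $\lambda_s<\alpha<1$. Write

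$$f(u,R)=\lambda_sR^mk_s(0,u/\sqrt R)=R^m+e(u,R).$$

This is a polynomial, and $e$ has degree less than $m$ in $R$. By Cauchy–Schwarz and the Markov–Lukács representation, there is a fixed polynomial $E$ of degree less than $2m$ such that $E(R)-z_ie(u_i,R)^2/\eta$ is derivable whenever $|\xi_i|\le B$. The identity

$$f^2-(1-\eta)R^{2m}+e^2/\eta=(\sqrt\eta R^m+e/\sqrt\eta)^2+e^2$$

shows that $f(u_i,R)^2+E(R)-(1-\eta)R^{2m}z_i$ is derivable. Summing and using (3.2), we derive

$$\big((1+\eta)\lambda_s-(1-\eta)(\alpha-2\eta)\big)R^{2m}+E(R),$$

which is negative for all large $R$.

By compactness, finitely many of the polynomials just derived, together with $R$ itself, are nowhere simultaneously nonnegative. The Positivstellensatz [Stengle (1974)] expresses $-1$ as a sum of products of these polynomials with squares. They do not depend on $n$ or $p$, so substitution gives a certificate of bounded degree. ∎

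## 4. A positivity theorem for hidden directions

Let $\mu$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^p$. Let $\gamma_p$ be the law of $\sqrt p\,v_1$ under $\mu$, with orthonormal polynomials $\mathrm{Ge}_l$. Their coefficients converge to those of $\mathrm{He}_l$.

Fix an integer $\kappa\ge1$ and a distribution on a finite set of labels $b$. Fix coefficients such that $1+\sum_{l=2\kappa}^{\ell}c_{b,l}\mathrm{He}_l>0$ on $\mathbb R$. Put $h_b=\sum_lc_{b,l}\mathrm{Ge}_l$ and $L_b=1+h_b$. For large $p$,

$$L_b\ge c_0>0,\qquad |L_b'|\le CL_b. \tag{4.1}$$

In this section a *sample* is a pair $x=(\mathbf x,b)$, with $\mathbf x$ uniform on $\sqrt p\,\mathbb S$ and $b$ an independent label. Let $\Omega$ be the sample space, and write $h_x(v)=h_b(\langle\mathbf x,v\rangle)$. Given $n$ independent samples, define

$$\Lambda(F)=\int F(v)\sum_{I\subset[n],\,|I|\le J}\ \prod_{i\in I}h_{x_i}(v)\,d\mu(v).$$

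**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $n\le p^{\kappa-\varepsilon}$, $J\le p^c$ and $1\le d\le cJ$, then with probability tending to one, $\Lambda(f^2)\ge0$ for every polynomial $f$ of degree at most $d$.*

For at most $J$ samples, $\Lambda$ is a positive measure. Its Gram matrix for $n$ samples is an extrapolation from such small sets. We show that the inverse Gram matrix can be extrapolated as well. The Gram matrix then stays invertible along a path starting at the identity, so it remains positive.

Throughout the section $C$ depends only on the fixed data, and $K$ denotes a quantity $J^C$. Both may change from line to line. We put $\delta=p^{-\kappa/2}$. Only polynomial degrees up to $CJ$ occur.

### 4.1. Orthogonal polynomials for a few samples

A *configuration* is a multiset $\omega$ of at most $2J+1$ arbitrary points of $\Omega$. Put $w_\omega=\prod_{x\in\omega}(1+h_x)$ and $\mu_\omega=w_\omega\mu$.

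Let $\mathcal H_j$ be the spherical harmonics of degree $j$, and let $\mathcal P_j=\bigoplus_{k\le j}\mathcal H_k$. For $f\in\mathcal H_j$, let $Pf$ be $f$ minus its $L^2(\mu_\omega)$-projection on $\mathcal P_{j-1}$. Extend $P$ linearly, and set $|f|_\omega=\|Pf\|_{L^2(\mu_\omega)}$. The spaces $\mathcal H_j$ are mutually orthogonal in each of these norms.

The operators $V_e=P^{-1}v_eP$, $e=1,\dots,p$, commute and are self-adjoint for $|\cdot|_\omega$. They are block tridiagonal and satisfy $\sum_eV_e^2=1$. Arrange their blocks $(V_e)_{jk}:\mathcal H_k\to\mathcal H_j$ into a column and a row,

$$\mathsf C_{jk}:\mathcal H_k\to\mathcal H_j^p,\qquad \mathsf R_{jk}:\mathcal H_k^p\to\mathcal H_j.$$

Both have norm at most one, and $\mathsf R_{jk}=\mathsf C_{kj}^*$.

**Lemma 4.2.** *If $j\ge k$, then $\|\mathsf R_{jk}\|=\|\mathsf C_{kj}\|\le Kp^{-1/2}$.*

*Proof.* Take norms in $L^2(\mu_\omega)$. Let $\nabla$ and $\Delta$ be the spherical gradient and Laplacian on $\mathcal P_A$, where $A\le CJ$ is the largest degree in use. By (4.1), $g_1=\sup|\nabla\log w_\omega|\le CJ\sqrt p$. With $g_2=\|\nabla\|$, Green's formula gives

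$$\|\Delta-\Delta^*\|\le2g_1g_2,\qquad g_2^2\le\|\Delta\|+g_1g_2.$$

With respect to the spaces $P\mathcal H_j$, the operator $\Delta$ is triangular with diagonal $-j(j+p-2)$. Its nonzero off-diagonal blocks are blocks of $\Delta-\Delta^*$, so $\|\Delta\|\le A(A+p)+2Ag_1g_2$. Hence $g_2\le K\sqrt p$ and $\|\Delta\|\le Kp$.

For $f\in P\mathcal H_j$ and $u\in(P\mathcal H_k)^p$, integration by parts gives

$$(p-1)\int f\langle v,u\rangle\,d\mu_\omega=\int\langle\nabla f+f\nabla\log w_\omega,u\rangle\,d\mu_\omega+\int f\sum_e\nabla_eu_e\,d\mu_\omega.$$

The first term on the right is at most $K\sqrt p\,\|f\|\|u\|$ in absolute value.

For the second, a harmonic $\psi$ of degree $l$ satisfies $\nabla_e\psi\equiv-lv_e\psi$ modulo $\mathcal P_{l-1}$. Comparing the top two harmonic components of $u_e$ gives

$$\nabla_eu_e\equiv v_e\Big(-k+\frac{\Delta+k(k+p-2)}{2k+p-3}\Big)u_e\pmod{\mathcal P_{k-1}}.$$

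The operator in parentheses has norm at most $K$, and $f$ is orthogonal to $\mathcal P_{k-1}$. So the second term is at most $K\|f\|\|u\|$ in absolute value. ∎

Every block of $\langle\mathbf x,V\rangle$ thus has norm at most $K$. Together with (4.1), this gives

$$c_0\|f\|^2_{L^2(\mu_\omega)}\le\|f\|^2_{L^2(\mu_{\omega+x})}\le K\|f\|^2_{L^2(\mu_\omega)}. \tag{4.2}$$

The same comparison holds for $|\cdot|_\omega$, which on $\mathcal H_j$ is the distance to $\mathcal P_{j-1}$.

### 4.2. A calculus of differences

A *field* is a family of linear maps $F(\omega):E\to E'$. Each space carries one Hilbert norm for each configuration, and these norms obey (4.2). A field also acts pointwise on $E^p$ and on $L^2(\Omega;E)$, which changes none of the quantities defined below. All fields we use are bounded.

Write $\partial_xF(\omega)=F(\omega+x)-F(\omega)$, and $\partial_X$ for the product of these differences over a tuple $X$. Let $X,Y,Z$ be independent tuples of $r_1,r_2,r_3$ samples, and call $r=r_1+r_2+2r_3$ the *weight*. Consider the operator

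$$\varphi\longmapsto\Big(X\mapsto\delta^{-r}\,\mathbb E_{Y,Z}\big[\partial_X\partial_Y\partial_ZF(\omega)\,\varphi(Y)\big]\Big). \tag{4.3}$$

The squared input norm is $\mathbb E|\varphi(Y)|^2_{\omega+Y}$, and the output norm is defined likewise at $\omega+X$. We call $X,Y,Z$ the *column*, *row* and *mean* variables.

Let $N_r(F)$ be the supremum of the norm of (4.3) over all triples of weight $r$ and all $\omega$ with $|\omega|+r_1+r_2+r_3\le2J$. For $\theta\in(0,1]$, to be chosen, put

$$[F]_R=\sum_{r=1}^R\frac{\theta^r}{r!}N_r(F),\qquad \|F\|_R=N_0(F)+[F]_R.$$

Let $\iota:E\to L^2(\Omega;E)$ be the inclusion of constants, so that $\iota^*$ is expectation. Let $F'$ be the field on $L^2(\Omega;E)$ that acts at $x$ by $F(\omega+x)$. For a field $G$ between such spaces, put

$$\langle\!\langle G\rangle\!\rangle_R=\|G\|_R+\delta^{-1}\|G\iota\|_R+\delta^{-1}\|\iota^*G\|_R+\delta^{-2}\|\iota^*G\iota\|_R.$$

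**Lemma 4.3.** *The following bounds hold.*

*(a) $\|FG\|_R\le\|F\|_R\|G\|_R$ and $[FG]_R\le[F]_R\|G\|_R+\|F\|_R[G]_R$.*

*(b) If each $F(\omega)$ is invertible and $N_0(F^{-1})[F]_R\le1/2$, then $\|F^{-1}\|_R\le2N_0(F^{-1})$.*

*(c) $[F]_{R+1}\le K\theta\,\langle\!\langle F'-F\rangle\!\rangle_R$.*

*Proof.* Part (a). For column, row and mean variables, respectively, use

$$\begin{aligned}\partial_x(FG)&=(\partial_xF)G+F(\cdot+x)\,\partial_xG,\\ \partial_y(FG)&=(\partial_yF)\,G(\cdot+y)+F\,\partial_yG,\\ \partial_z(FG)&=(\partial_zF)G+F\,\partial_zG+(\partial_zF)(\partial_zG).\end{aligned}$$

This bookkeeping is modeled on the Itô table of Hudson and Parthasarathy (1984). Each resulting term corresponds to partitions $X=X_1\cup X_2$, $Y=Y_1\cup Y_2$ and $Z=Z_1\cup Z_2\cup Z_3$, numbered in the order displayed.

Such a term is a composition of two operators of type (4.3):

- For fixed $Y_1$, apply $G$ at $\omega+Y_1$, with columns $X_2\cup Z_3$, rows $Y_2$ and means $Z_2$.
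- For fixed $X_2$, apply $F$ at $\omega+X_2$, with columns $X_1$, rows $Y_1\cup Z_3$ and means $Z_1$.

Both use the intermediate norm at $\omega+X_2+Y_1+Z_3$, and their weights add up to $r$. The number of terms in which $F$ has weight $r'$ is the coefficient of $u^{r'}$ in $(1+u)^{r_1+r_2}(1+u+u^2)^{r_3}$. Hence

$$N_r(FG)\le\sum_{r'}\binom r{r'}N_{r'}(F)N_{r-r'}(G),$$

which implies (a).

Part (b). Expand $FF^{-1}=1$ in the same way, and solve for the single term in which $F$ has weight zero. This gives $[F^{-1}]_R\le N_0(F^{-1})[F]_R\|F^{-1}\|_R$, and (b) follows.

Part (c). Single out one variable in (4.3). According to its type, the operator becomes one of lower weight for $\delta^{-1}(F'-F)\iota$, for $\delta^{-1}\iota^*(F'-F)$ or for $\delta^{-2}\iota^*(F'-F)\iota$. By (4.2), omitting that variable from the norm costs at most $K$. ∎

### 4.3. Differences of the inverse Gram matrix

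Let $M(\omega)$ be the Gram matrix of $\mu_\omega$ on $\mathcal P_d$, in an orthonormal basis for $\mu$. We call the norm of $L^2(\mu)$ the *fixed norm*.

**Lemma 4.4.** *In the fixed norm, $N_r(M)$ and $N_r(M^{-1})$ are at most $\delta^{-4d}K^J$ for all $r\le4J$.*

*Proof.* **Step 1: adding a sample.** We use the Christoffel transformation of orthogonal polynomials [for the multivariate case, see Ariznabarreta and Mañas (2016)]. Let $H=h_b(\langle\mathbf x,V\rangle)$ and $\mathsf L=1+H$. Let $\mathsf L_{<k}$ be the compression of $\mathsf L$ to $\mathcal P_{k-1}$.

Write $P'=PU$, where $U$ is upper triangular with identity diagonal. Orthogonality for $\mu_{\omega+x}$ says that $B=\mathsf LU$ is lower triangular. Thus $U_{<k,k}=-\mathsf L_{<k}^{-1}H_{<k,k}$. Setting $W=HU=B-U$, we obtain

$$W_{jk}=H_{jk}-H_{j,<k}\,\mathsf L_{<k}^{-1}\,H_{<k,k}, \tag{4.4}$$

$$U_{k-1,k}=-W_{k-1,k},\qquad B_{kk}=1+W_{kk},\qquad B_{k+1,k}=W_{k+1,k}.$$

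Also, $B_{kk}^{-1}$ is the last diagonal block of $\mathsf L_{<k+1}^{-1}$.

Since $\mathsf L$ commutes with $V=V_e$, we have $VU=UV'$ and $VB=BV'$. Reading off blocks gives

$$\begin{aligned}V'_{j+1,j}&=V_{j+1,j},\qquad V'_{j-1,j}=B_{j-1,j-1}^{-1}V_{j-1,j}B_{jj},\\ V'_{jj}&=V_{jj}+V_{j,j-1}U_{j-1,j}-U_{j,j+1}V_{j+1,j},\\ V'_{jj}&=B_{jj}^{-1}\big(V_{jj}B_{jj}+V_{j,j+1}B_{j+1,j}-B_{j,j-1}V'_{j-1,j}\big).\end{aligned} \tag{4.5}$$

**Step 2: induction on the weight.** Call the following fields *basic*: $\sqrt p\,\mathsf R_{jk}$ and $\sqrt p\,\mathsf C_{kj}$ for $j\ge k$, together with $\mathsf R_{j,j+1}$ and $\mathsf C_{j+1,j}$. Each has $N_0\le K$ by Lemma 4.2.

We claim that there are $\eta,\theta$ of the form $1/K$ such that, for $R\le4J$, every basic field with indices at most $A_R=d+(4J+1-R)(\ell+2)$ satisfies $[F]_R\le\eta$. This is trivial for $R=0$. Assume it for $R$, and work with indices at most $A_R-\ell$. The quantities $K$ in this step do not depend on $R$, $\eta$ or $\theta$.

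Each block of $\langle\mathbf x,V\rangle$ is a basic field composed with a contraction that does not depend on $\omega$. By Lemma 4.3(a), the blocks of $H$ satisfy $\|H_{jk}\|_R\le K$ and $[H_{jk}]_R\le K\eta$. Moreover, $N_0(\mathsf L_{<k}^{-1})\le1/c_0$. For small enough $\eta=1/K$, Lemma 4.3(b) gives $\|\mathsf L_{<k}^{-1}\|_R\le2/c_0$.

Next we use moment matching. On the sphere,

$$\mathrm{Ge}_l(\langle\mathbf x,v\rangle)=\langle\Phi_l(\mathbf x),v^{\otimes l}\rangle,$$

where $\Phi_l$ is the traceless part of $\mathbf x^{\otimes l}$ times the leading coefficient of $\mathrm{Ge}_l$. It has mean zero. Its covariance operator is bounded by $C$, since $\mathbb E\langle A,\mathbf x^{\otimes l}\rangle^2\le l!\,|A|^2$ for traceless symmetric tensors $A$.

Consequently, $H_{jk}\iota$ is a sum over paths from $k$ to $j$ with $l$ steps in $\{-1,0,1\}$, where $2\kappa\le l\le\ell$. Each term is a product of $l$ columns $\mathsf C$, followed by a map of norm at most $C$ that does not depend on $\omega$.

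If $j\le k+1$, at least $(l-1)/2$ steps do not go up. That number is an integer, so it is at least $\kappa$. Each such step contributes $Kp^{-1/2}$. Arguing symmetrically with rows, we get

$$\|H_{jk}\iota\|_R\le K\delta\ \ (j\le k+1),\qquad\|\iota^*H_{jk}\|_R\le K\delta\ \ (j\ge k-1),\qquad\iota^*H\iota=0.$$

Call $G$ *small* if $\langle\!\langle G\rangle\!\rangle_R\le K$. Products of small fields are small. So are their products with basic fields, which commute with $\iota$ and $\iota^*$. By (4.4), $W_{jk}$ is small for $|j-k|\le1$. So is

$$B_{kk}^{-1}-1=-W_{kk}+W_{kk}B_{kk}^{-1}W_{kk}.$$

Now (4.5) shows that $F'-F$ is small for every basic field with indices at most $A_{R+1}$. For $\sqrt p\,\mathsf R_{jj}$ use the second line of (4.5), and for $\sqrt p\,\mathsf C_{jj}$ use the third. In each case only blocks of size $Kp^{-1/2}$ occur. Lemma 4.3(c) gives $[F]_{R+1}\le K\theta$, and the choice $\theta=\eta/K$ completes the induction.

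**Step 3: the Gram matrix.** On $\mathcal P_d$, the matrix $S=P^\top MP$ is block diagonal, and $S'_{kk}=S_{kk}B_{kk}$.

Let a tilde denote the conjugation that multiplies block $(j,k)$ by $\delta^{2(k-j)}$. Then $\tilde P'=\tilde P\tilde U$ and $\|\tilde U-1\|_R\le K\delta^2\le1/2$. So $\tilde U-1$ and $\tilde U^{-1}-1$ are small.

For each $F\in\{S,S^{-1},\tilde P,\tilde P^{-1}\}$, the difference $F'-F$ is therefore $F$ multiplied on one side by a small field. Use $|\cdot|_\omega$ on that side and the fixed norm on the other. Lemma 4.3(c) gives $[F]_{R+1}\le K\theta\|F\|_R$. Taking $\theta$ small enough and using (4.2),

$$\|F\|_{4J}\le2N_0(F)\le K^J.$$

Passing to the fixed norm on both sides and extracting $N_r$ costs another factor $K^J$. Removing a tilde costs at most $\delta^{-2d}$. In the fixed norm, transposition preserves $N_r$, since it exchanges rows and columns. The lemma follows from $M=P^{-\top}SP^{-1}$ and $M^{-1}=PS^{-1}P^\top$. ∎

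### 4.4. Proof of Theorem 4.1

Let $\Gamma$ denote a quantity $p^{Cd}J^{CJ}$. For a field $F$ put $\hat F=\sum_{|I|\le J}\partial_IF(\varnothing)$, summing over sets of the $n$ samples. Then $\hat M$ is the Gram matrix of $\Lambda$.

Let $I_1\cup I_2=[m]$ with $m\le2J$. Consider the kernel $\mathcal K=\partial_{I_1}M(\varnothing)\,\partial_{I_2}M^{-1}(\varnothing)$ in $m$ independent samples. For $X\subset[m]$ and a unit vector $f$, Lemma 4.4 gives

$$\|\mathbb E_{[m]\setminus X}\,\mathcal Kf\|_{L^2}\le\Gamma\delta^{2m-|X|}.$$

Indeed, a variable occurring in one factor is a column or a mean variable for that factor. A shared variable is a column variable for the second factor. For the first factor it is a row variable if it lies outside $X$. If it lies in $X$, we expand that difference into its two terms and absorb the variable into the configuration.

Hoeffding's decomposition now yields

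$$\Big\|\sum_{i_1,\dots,i_m\text{ distinct}}\mathcal K(x_{i_1},\dots,x_{i_m})f\Big\|_{L^2}\le\sum_Xn^{m-|X|}\sqrt{|X|!\,n^{|X|}}\ \Gamma\delta^{2m-|X|}\le\Gamma p^{-\varepsilon m/2}.$$

The same bound holds with either factor alone.

For nonempty $I$, the sum of $\partial_{I_1}M\,\partial_{I_2}M^{-1}$ over $I_1\cup I_2=I$ equals $\partial_I1=0$. So only terms with $|I_1\cup I_2|>J$ remain in $\hat M\,\widehat{M^{-1}}-1$. Summing over a basis gives

$$\mathbb E\|\widehat{M^{-1}}\|^2\le\Gamma,\qquad\mathbb E\|\hat M\,\widehat{M^{-1}}-1\|^2\le\Gamma u^2,\qquad u=p^{-\varepsilon J/2}.$$

By Markov's inequality, the least singular value of $\hat M$ exceeds $u$, except with probability $8\Gamma u^2$.

Replace $h_b$ by $\tau h_b$, with $0\le\tau\le1$. Condition (4.1) and all the estimates hold uniformly in $\tau$. The matrix $\hat M_\tau$ is a polynomial in $\tau$ whose coefficients have second moments at most $\Gamma$. With probability tending to one, it is $p\Gamma$-Lipschitz.

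Apply the singular value bound on a grid of mesh $u/(p\Gamma)$. The total failure probability is $O(p\Gamma^2u)$, which tends to zero when $c$ is small. Hence $\hat M_\tau$ is invertible for all $\tau\in[0,1]$. It is symmetric and $\hat M_0=1$, so $\hat M_1$ is positive definite. ∎

## 5. Lower bounds for relaxations and branch and bound

We prove Theorem 2.3(b), with $\kappa=s+1$. We first construct a functional that satisfies the constraints up to a very small error. We then remove the error, so that no bound on the coefficients of a certificate is needed.

### 5.1. The construction

Choose $t_0<t$, $\rho$ and $B$ such that

$$\mathbb E\big[1_{|\xi|\le B}\,\mathsf M_s([\xi-t_0,\xi+t_0]/\rho)\big]>\alpha.$$

Put $\eta=(t-t_0)/5$. Divide $[-B,B]$ into bins $b$ of length at most $\eta$, and pick $\xi_b\in b$. Let $[l_b,u_b]=\{a:|\xi_b-\rho a|\le t_0+2\eta\}$.

The Gevrey class of order two contains cutoff functions and is closed under products and composition with analytic functions. Its compactly supported members have Fourier transforms bounded by $Ce^{-c\sqrt{|y|}}$ [Rodino (1993), Chapter 1].

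Take $\vartheta_b$ in this class, supported in $(l_b,u_b)$ and equal to $\pi/2$ where $|\xi_b-\rho a|\le t_0+\eta$. Put $\chi_b=\sin^2\vartheta_b$. Lemma 2.1 supplies polynomials $L_b$ as in Section 4 for which

$$\nu_b=\int\chi_bL_b\,d\gamma_p\ge c>0,\qquad\liminf_{p\to\infty}\sum_b\Pr(b)\nu_b>\alpha. \tag{5.1}$$

The label $b_i$ is the bin of $\xi_i$. Observations with $|\xi_i|>B$ are *discarded*: they receive a label with $L=1$ and $\chi=0$, and we set their $z_i$ to zero throughout.

Define $\Lambda$ from the samples $(\sqrt p\,\mathbf x_i/|\mathbf x_i|,b_i)$, and write $a_i=\sqrt p\,\langle\mathbf x_i,v\rangle/|\mathbf x_i|$. Given $v$, let the $z_i$ be independent Bernoulli variables with means $\chi_{b_i}(a_i)$. Set

$$\mathcal Ef=\Lambda\big(\mathbb E_zf(\rho v,z)\big).$$

**Lemma 5.1.** *Condition on the labels, and let $J\le p^c$ with $c$ small. Let $F=v^{\mathbf a}\prod_{i\in T}\phi_i(a_i)$, where $|T|\le J/2$.*

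*(a) $\|\Lambda F\|_{L^2}\le2\prod_{i\in T}C\|\phi_i\|_{L^4(\gamma_p)}$, and $\|\Lambda1-1\|_{L^2}=o(1)$.*

*(b) If all $|\phi_i|\le1$, and $m$ of them satisfy $\int\phi_iL_{b_i}\,d\gamma_p=0$, then $\|\Lambda F\|_{L^2}\le C^{|T|+1}p^{-\varepsilon m/8}$.*

*Proof.* Let $v,v'$ be independent and uniform. Put $u=\langle v,v'\rangle$ and $\varpi=|u|+p^{-1/2}$, so that $\mathbb E\varpi^r\le(Cr/p)^{r/2}$.

By the Funk–Hecke and Laplace formulas, the correlation of $\mathrm{Ge}_l(a_i(v))$ and $\mathrm{Ge}_l(a_i(v'))$ is $\mathbb E_w(u+\mathrm i\sqrt{1-u^2}\,w)^l$. Here $w$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Different degrees are uncorrelated. So if $\phi$ is orthogonal to all degrees below $k$, then

$$|\mathbb E\,\phi(a_i(v))\phi(a_i(v'))|\le C_k\|\phi\|_2^2\,\varpi^k.$$

Group the terms of $\Lambda F$ according to the set $I\setminus T$. Different groups are orthogonal. In the second moment of a group, each index in $I\setminus T$ contributes at most $C\varpi^{2\kappa}$. The indices in $T$ contribute at most $\prod_i\|\phi_i(1+|h_{b_i}|)\|_2^2$. The groups with $|I\setminus T|=j$ have total weight at most $(Cn(J/p)^\kappa)^j\le p^{-\varepsilon j/2}$. Summing over $j$ proves (a).

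For (b), if $j\le J/2$, the sum over $I\cap T$ is the full product $\prod_{i\in T}L_{b_i}$. Each centered index then contributes a further factor $C\varpi$. The groups with $j>J/2\ge m$ have total weight $O(p^{-\varepsilon m/2})$. ∎

### 5.2. Approximate feasibility

The *tightened system* is (2.1) with $t-\eta$ in place of $t$ and $q_1=q+D$ in place of $q$. Let $|f|_1$ be the sum of the absolute coefficients of $f$, written multilinearly in $z$. Let $z_T=\prod_{i\in T}z_i$.

**Proposition 5.2.** *Let $\log^2p\le D\le p^{c_1}$, with $c_1$ small enough. For a suitable $J$, the following hold with probability tending to one, for all $f$ of degree at most $D$.*

*(a) $|\mathcal Ef|\le p^{O(D)}|f|_1$.*

*(b) $\mathcal E(f^2G)\ge-e^{-D^3}|f|_1^2$ for every product $G$ of at most $D$ distinct tightened constraints.*

*Moreover, for each set $T$ of at most $D$ retained indices, $\Pr(\mathcal Ez_T\ge p^{-D}\mid\xi_1,\dots,\xi_n)=1-o(1)$, uniformly in $T$ and the $\xi_i$.*

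*Proof.* Put $N=D^3$, $R=D^{24}$, $d=3NR$ and $J=\lceil d/c\rceil$, with $c$ from Theorem 4.1.

Part (a) follows from Lemma 5.1(a), Markov's inequality and a union bound over monomials. For the last assertion, expand $\prod_{i\in T}(\nu_{b_i}+(\chi_{b_i}-\nu_{b_i}))$. Lemma 5.1(b) gives

$$\Big\|\mathcal Ez_T\Big/\prod_{i\in T}\nu_{b_i}-\Lambda1\Big\|_{L^2}\le C\big((1+Cp^{-\varepsilon/8})^D-1\big)=o(1).$$

It remains to prove (b).

**Smooth functions.** Consider the finitely many functions

$$\chi_b,\qquad\sin\vartheta_b\cos\vartheta_b,\qquad(a-l_b)^{j/2}(u_b-a)^{k/2}\sin\vartheta_b\quad(0\le j,k\le2).$$

Each is a compactly supported Gevrey function. Truncate its Fourier integral at $|y|\le\sqrt R/30$, and replace $e^{\mathrm iya}$ by its Taylor polynomial of degree $R-1$. Since $\|a^R\|_{L^8(\gamma_p)}\le(8R)^{R/2}$, the resulting polynomial has error $O(e^{-c'D^6})$ in $L^8(\gamma_p)$.

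A *smooth monomial* is a product $v^{\mathbf a}\prod_{i\in T}\phi_i(a_i)$ of these functions, with $|\mathbf a|+|T|\le3N$. There are $p^{O(N)}$ smooth monomials. Replacing each $\phi_i$ by its approximation gives a polynomial of degree at most $d$.

By telescoping, Lemma 5.1(a) and a union bound, this replacement changes every entry of their Gram matrix under $\Lambda$ by at most $e^{-D^5}$, with probability tending to one. Theorem 4.1 therefore gives

$$\Lambda(F^2)\ge-e^{-D^5}|F|_1^2 \tag{5.2}$$

for all combinations $F$ of smooth monomials. Here $|F|_1$ is the sum of the absolute coefficients.

**Residual constraints.** With probability tending to one, $|\mathbf x_i|/\sqrt p\to1$ uniformly in $i$. Then $t-\eta\pm r_i$, evaluated at $\beta=\rho v$, is an affine function of $a_i$ that is nonnegative on $[l_{b_i},u_{b_i}]$. It is thus a combination of $a_i-l_{b_i}$ and $u_{b_i}-a_i$ with bounded nonnegative coefficients.

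Let $G$ be a product of residual constraints with index set $T$, and let $\deg f\le D+N$. Abbreviate $\chi_i=\chi_{b_i}(a_i)$. Set $z_i=1$ for $i\in T$ and expand $f=\sum_Uf_U\prod_{i\in U}(z_i-\chi_i)$. Then

$$\mathbb E_z[f^2z_T]=\prod_{i\in T}\chi_i\ \sum_{U\cap T=\varnothing}f_U^2\prod_{i\in U}\chi_i(1-\chi_i).$$

Each $f_U$ is a polynomial in $v$ that is multilinear in the remaining $\chi_i$. So $\mathbb E_z[f^2G]$ is a sum of squares of combinations of smooth monomials, with total coefficient sum at most $C^N|f|_1$. By (5.2),

$$\mathcal E(f^2G)\ge-e^{-D^4}|f|_1^2. \tag{5.3}$$

**The cardinality constraint.** Let $\bar q=\sum_i\nu_{b_i}$. By (5.1), $\bar q-q_1\ge c'n$ with probability tending to one. Put $W=(\sum_iz_i-\bar q)/(\bar q-q_1)$. Then $|W|_1\le C$, and the constraint equals $(\bar q-q_1)(1+W)$.

The polynomial $1+W+W^{2N}$ is positive on $\mathbb R$, and its roots have modulus at most $2$. It is therefore a sum of two squares, each of a polynomial in $W$ with coefficient sum at most $3^N$. By (5.3),

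$$\mathcal E\big(f^2G(1+W)\big)\ge-C^Ne^{-D^4}|f|_1^2-|\mathcal E(f^2GW^{2N})|.$$

Fix a monomial $\mathfrak m$ of degree at most $4D$. Write $W^{2N}$ as a factor of size at most $C^N$ times the average of $\prod_{k\le2N}(z_{i_k}-\nu_{b_{i_k}})$ over all index sequences.

Suppose that at least $N$ indices occur exactly once and do not occur in $\mathfrak m$. Then Lemma 5.1(b) bounds the corresponding term by $C^Np^{-\varepsilon N/8}$ in $L^2$. Otherwise, at least $N/2$ positions repeat an earlier index or an index of $\mathfrak m$. Such sequences form a fraction at most $4^N(CN/n)^{N/2}$, and each contributes at most $C^N$.

Hence $\|\mathcal E(\mathfrak mW^{2N})\|_{L^2}\le p^{-c'N}$. There are only $p^{O(D)}$ monomials, and $|G|_1\le p^{O(D)}$ with probability tending to one. Markov's inequality gives $|\mathcal E(f^2GW^{2N})|\le p^{-c'N/2}|f|_1^2$ simultaneously for all $f$ and $G$. Multiplying by $\bar q-q_1\le n$ proves (b). ∎

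### 5.3. Removing the error

We use a spanning argument, related in spirit to the coefficient bounds of Raghavendra and Weitz (2017).

**Proposition 5.3.** *Let $D=\lfloor p^{c_2}\rfloor$, with $c_2$ small enough, and set the discarded $z_i$ to zero. With probability tending to one, whenever a derivation $\sum_kf_k^2G_k$ of degree $D$ from (2.1) equals zero, each of its terms is zero.*

*Proof.* Split the covariates into disjoint blocks of size $p'=\lfloor p^{1-\varepsilon/(2\kappa)}\rfloor$. Then $n\le(p')^{\kappa-\varepsilon/2}$, so Proposition 5.2 applies to each block, with the other coordinates of $\beta$ set to zero.

Given the $\xi_i$, the blocks are independent, and their number greatly exceeds $D\log n$. By a union bound, with probability tending to one, every set $T$ of at most $D$ retained indices has a block whose functional satisfies (a), (b) and $\mathcal Ez_T\ge p^{-D}$. We may also assume that all data entries are at most $p$ in absolute value, and that each $\mathbf x_i$ has a coordinate of absolute value at least $1/2$.

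Suppose that some term is nonzero. Diagonalizing the sum of squares attached to each $G$, we may assume that there are $p^{O(D)}$ terms. We may also assume that $f_k$ omits the $z_i$ that occur in residual factors of $G_k$. Normalize so that $\max_k|f_k|_1=1$, with the maximum attained by the term $f^2G$. Put $F=fG$.

First we show that $|F|_1\ge p^{-O(D^2)}$. By inclusion–exclusion, there is a binary $z^0$ with at most $2D$ ones, equal to one on the residual indices of $G$, such that $|f(\cdot,z^0)|_1\ge p^{-O(D)}$. At $z^0$ the cardinality factor has absolute value at least one. Each other factor is affine in $\beta$, with a coefficient of size at least $1/2$. Long division by such a factor increases $|\cdot|_1$ by at most $p^{O(D)}$. This proves the claim.

Choose the monomial $\beta^{\mathbf a}z_T$ that maximizes $|F_{\mathbf a,T}|\,\Theta^{|\mathbf a|+|T|}$. Here $F_{\mathbf a,T}$ is its coefficient in $F$, and $\Theta=p^{C'D}$ with $C'$ large. Then $|F_{\mathbf a,T}|\ge p^{-O(D^2)}$. Take the functional $\mathcal E$ of a block that is good for $T$.

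Let $\mathcal E'$ be $\mathcal E$ preceded by the substitutions $\beta\mapsto\beta+\zeta$ and $z_i\mapsto0$ for $i\in T_0$, where $\|\zeta\|_1\le p^{-2}$ and $T_0\subset T$. Each original residual constraint becomes either zero or the tightened one plus a bounded nonnegative multiple of $z_i^2$. The cardinality constraint becomes

$$\Big(\sum_iz_i-q_1\Big)+\sum_{i\in T_0}(1-z_i)^2+(D-|T_0|).$$

Proposition 5.2(b) therefore gives $\mathcal E'(u^2G_k)\ge-p^{O(D)}e^{-D^3}|u|_1^2$ whenever $\deg u\le\deg f_k$.

Since the terms sum to zero, it follows that $\mathcal E'(f^2G)\le p^{O(D)}e^{-D^3}$. Taking $u=f\pm e^{-D^3/2}$ now yields

$$|\mathcal E'F|\le p^{O(D)}e^{-D^3/2}.$$

Take the alternating sum of $\mathcal E'F$ over $T_0\subset T$, and the finite difference of order $\mathbf a$ in $\zeta$ with step $p^{-3}$. These operations remove every monomial not divisible by $\beta^{\mathbf a}z_T$. That monomial contributes $F_{\mathbf a,T}\,\mathbf a!\,p^{-3|\mathbf a|}\mathcal Ez_T$, which has absolute value at least $p^{-4D}|F_{\mathbf a,T}|$. Its proper multiples contribute at most $p^{O(D)}|F_{\mathbf a,T}|/\Theta$.

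For large $C'$ we conclude that $|F_{\mathbf a,T}|\le p^{O(D)}e^{-D^3/2}$. This contradicts the lower bound, because $D/\log p\to\infty$. ∎

*Proof of Theorem 2.3(b).* Take a branch-and-bound certificate of degree at most $D/2$. At every branching on a discarded variable, keep only the zero branch.

Suppose that a remaining leaf is reached after at most $D/4$ branchings on retained variables. Let $f$ be the product of the corresponding factors $z_i$ and $1-z_i$. Multiplying the certificate at that leaf by $f^2$ gives

$$f^2+\sum_k(ff_k)^2G_k=0$$

in degree at most $D$. Since $f\ne0$, this contradicts Proposition 5.3.

Every remaining leaf therefore has depth greater than $D/4$. In particular, the root has no certificate, and the tree has at least $2^{D/4}$ leaves. Any $c<c_2$ proves the theorem. ∎

**Remark 1.** Part (b) also applies to contaminated data. Setting $z_i=0$ on the contaminating observations turns any certificate into one for the clean observations. The lower bound therefore holds with $n$ equal to the number of clean observations.

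## 6. Conclusions

1. For Gaussian data, the LQS lower bounds available from SoS relaxations form a staircase in $\log n/\log p$. Between consecutive integers, they are determined by the moment problem $\alpha_s$.
2. Beyond this threshold, neither relaxations of degree $p^c$ nor fewer than $2^{p^c}$ leaves suffice. For LMS, a good fit can be found with slightly more than $p$ observations, while a certificate of any fixed fraction of its value needs $p^{6-o(1)}$.
3. The lower bounds are unconditional, but they are asymptotic and concern the proof system of Definition 1. Rounding cuts, additional variables and the equality form of the cardinality constraint are not covered.

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd.

Ariznabarreta, G. and Mañas, M. (2016). Multivariate orthogonal polynomials and integrable systems. *Adv. Math.* 302.

Bakshi, A., Kothari, P., Rajendran, G., Tulsiani, M. and Vijayaraghavan, A. (2024). Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.

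Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.

Bernholt, T. (2005). Robust estimators are hard to compute. Technical report, Univ. Dortmund.

Bertsimas, D. and Mazumder, R. (2014). Least quantile regression via modern optimization. *Ann. Statist.* 42, 2494–2525.

Diakonikolas, I., Kane, D., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. *NeurIPS*.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Karmalkar, S., Pang, S. and Potechin, A. (2024). Sum-of-squares lower bounds for non-Gaussian component analysis. *FOCS*.

Erickson, J., Har-Peled, S. and Mount, D. (2006). On the least median square problem. *Discrete Comput. Geom.* 36, 593–607.

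Ghosh, M., Jeronimo, F., Jones, C., Potechin, A. and Rajendran, G. (2020). Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*.

Hudson, R. and Parthasarathy, K. R. (1984). Quantum Ito's formula and stochastic evolutions. *Comm. Math. Phys.* 93.

Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. arXiv:1905.05679.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.

Meng, X., Gómez, A. and Mazumder, R. (2026). Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

Parrilo, P. (2000). Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. Ph.D. thesis, Caltech.

Raghavendra, P. and Weitz, B. (2017). On the bit complexity of sum-of-squares proofs. *ICALP*.

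Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.

Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79.

Stengle, G. (1974). A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. *Math. Ann.* 207.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
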